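# A Counting Proof of the Dimension Theorem for Approximate Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Romanik's theory of approximate testing relates the testability of a concept class to two dimensions. A well-behaved class of finite VC-dimension is testable. Under a continuous distribution, an intersection-closed class of infinite testing dimension is untestable unless all of its concepts are null. The first statement, a form of the $\epsilon$-net theorem, is the substantial one. We prove it for arbitrary probability measures by counting lines in a finite grid. The proof needs no bound on the growth function, no deviation inequality, and no induction or greedy construction. We also include a short proof of the second statement, and we replace the constructions showing that testability does not imply learnability by one elementary example.

## 1 Introduction

A test set for a concept is a finite set of points that exposes every competing concept with large error. Romanik [Rom97] asked which concept classes have such sets, and how this property compares with learnability.

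Her paper does not single out one main theorem. We take it to be the two-part result on dimension in her Section 6. Finite VC-dimension gives testability (her Theorem 6.1, quoted there from [Rom92, RS94]), while infinite testing dimension with closure under intersections gives untestability (her Theorem 6.2). We prove both parts from the definitions. The new argument is for the first part. Her proof of the second part is already short, and we only condense it.

The first part says that the regions of large error have a finite hitting set, or $\epsilon$-net. The standard proof is by double sampling [VC71, HW87, BEHW89]. It combines the Sauer–Shelah lemma, a binomial deviation estimate for a second sample, and a random permutation of the two samples. For finite domains, Csikós and Mustafa [CM20] present a proof without double sampling, which uses the Sauer–Shelah lemma, Chernoff's bound and an induction.

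The closest earlier argument that we know is due to Alon, Jartoux, Keller, Smorodinsky and Yuditsky [AJKSY20, Section 4.1]. For a finite domain with the uniform measure and VC-dimension $d$, they start from the fact that some pattern is missing on every set of $d+1$ points. They sort these sets into types, find a useful group of points by the pigeonhole principle, add such groups greedily, and bound the number of rounds of each type. This gives a deterministic construction of size $O_d(\epsilon^{-d})$.

We use missing patterns too, but a single count takes the place of the types and the greedy process, and it applies to any probability space. The count is a crude partite analogue of the Frankl–Pach bound for uniform set systems [FP84]. We combine it with the second-sample idea of Vapnik and Chervonenkis, shrinking the second sample to $d+1$ points so that no deviation estimate is needed. The resulting test sets have size $O_d(\epsilon^{-d-1})$. This is larger than in the works above, but the theorem asks only for a finite bound. If the Sauer–Shelah lemma is admitted, the same argument gives the classical size $O(\frac d\epsilon\log\frac1\epsilon)$.

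Section 2 contains the definitions, and Section 3 proves the two parts of the dimension theorem. Section 4 reproves Romanik's other principal result, that testability and learnability by a fixed distribution are incomparable. Section 5 concludes.

## 2 Approximate Testing

Throughout, $P$ is a probability measure on a set $X$, and a *concept class* $Q$ is a family of measurable subsets of $X$. Error bounds $\epsilon$ lie in $(0,1)$.

**Definition** [Rom97]. A finite set $t\subseteq X$ is a *test set* for $q\in Q$ and $\epsilon$ if every $h\in Q$ with $h\cap t=q\cap t$ has $P(q\triangle h)\le\epsilon$. The class is *testable* if test sets exist for all $q$ and $\epsilon$, with sizes bounded in terms of $\epsilon$ and the representation size of $q$.

Our upper bounds do not depend on $q$, so representation sizes will play no part.

Romanik phrases this definition with a computable map from $(q,\epsilon)$ to $t$, but notes that her Theorem 6.1 supplies no rule for choosing the points. For arbitrary $P$ that theorem must be read as an existence statement. Indeed, let $Q$ consist of $\emptyset$ and the singletons of the positive integers. Give mass $2^{-j}$ to $b_j$, where $b_1<b_2<\cdots$ is not bounded by any computable function. A test set for $\emptyset$ and $2^{-j-1}$ must contain $b_j$, so no computable rule exists.

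**Definition** [VC71, Rom97]. A finite set $s$ is *shattered* by $Q$ if $\{h\cap s: h\in Q\}=2^s$. The *VC-dimension* of $Q$ is the supremum of the sizes of shattered sets. On an infinite domain, $Q$ has *infinite testing dimension* if it shatters every finite set.

**Definition** [BEHW89, Appendix A1]. Let $c$ be a measurable set, $P'$ a probability measure on $X$, $\eta>0$ and $m\ge1$. Let $J(c,P',\eta,m)$ be the set of pairs $(u,w)\in X^m\times X^m$ for which some $r=c\triangle h$, with $h\in Q$, satisfies
$$P'(r)>\eta,\qquad u_i\notin r\ \text{ for all } i,\qquad |\{i: w_i\in r\}|\ge \eta m/2 .$$
For a *well-behaved* class, all of these sets are required to be measurable.

This is the only part of well-behavedness that we use.

## 3 Testability and Dimension

### 3.1 Finite VC-Dimension

We arrange random points in an array and select one point from each row. If there is no small test set, a fixed fraction of the selections can, on average, be cut out by error regions. Finite VC-dimension forces this fraction to tend to zero as the rows get longer.

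**Theorem 3.1** *Let $Q$ be a well-behaved class of VC-dimension $d<\infty$, and let $P$ be any probability measure. For every $q\in Q$ and $\epsilon$ there is a test set of size at most $1+(d+1)(2/\epsilon)^{d+1}$. In particular, $Q$ is testable.*

**Proof:** Put $k=d+1$ and $n=\lfloor(2/\epsilon)^k\rfloor+1$. Fix a point $z\in X$, which is needed only for measurability, and let
$$R=\{q\triangle h:\ h\in Q,\ P(q\triangle h)>\epsilon,\ z\notin q\triangle h\}.$$
Taking symmetric differences with $q$ preserves shattering, so $R$ shatters no set of $k$ points. If $t$ meets every member of $R$, then $t\cup\{z\}$ is a test set. Suppose, for a contradiction, that every set of at most $k(n-1)$ points is missed by some member of $R$.

Draw points $x_{i,a}$ independently from $P$, for $1\le i\le k$ and $a\in\mathbb Z_n$. A vector $f\in\mathbb Z_n^k$ selects the entry $x_{i,f_i}$ from each row $i$. Call $f$ *isolated* if some $r\in R$ contains the selected entries and no others, that is,
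$$x_{i,a}\in r\iff a=f_i\qquad\text{for all } i,a.$$

*Step 1: Each $f$ is isolated with probability at least $\epsilon^k$.* Condition on the $k(n-1)$ unselected entries. Some $r\in R$ misses them all, and the $k$ selected entries all fall in this $r$ with probability $P(r)^k>\epsilon^k$.

*Step 2: In any array, fewer than $2^kn^{k-1}$ vectors are isolated.* Let $f$ be isolated. Its selected entries either contain a repetition or form an unshattered set. Hence there is $v\in\{0,1\}^k$ such that no $r\in R$ has the pattern
$$x_{i,f_i}\in r\iff v_i=0\qquad\text{for all } i.$$
Since $f$ is isolated, $v\ne0$. For nonzero $j\in\mathbb Z_n$, the vector $f+jv$ agrees with $f$ exactly where $v_i=0$, so a set isolating it would have the missing pattern. Thus $f$ is the only isolated vector on the line $\{f+jv: j\in\mathbb Z_n\}$. There are $2^k-1$ possible directions $v$, and each partitions $\mathbb Z_n^k$ into $n^{k-1}$ lines. This proves the claim.

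By the two steps, the expected number of isolated vectors is at least $\epsilon^kn^k$ and less than $2^kn^{k-1}$. Therefore $n<(2/\epsilon)^k$, a contradiction.

*Measurability.* Step 1 uses Fubini's theorem, so we must check that "$f$ is isolated" is an event. This is immediate for countable $Q$. In general, put $m=kn$, $\lambda=2/(\epsilon n)<1$ and $P'=\lambda P+(1-\lambda)\delta_z$, where $\delta_z$ is the point mass at $z$. Let $u$ list the unselected entries and $w$ the selected ones, each padded to length $m$ with copies of $z$. A set $r$ that misses $u$ omits $z$. For such a set, $P'(r)>2/n$ means $P(r)>\epsilon$, and containing at least $k$ entries of $w$ means containing all the selected entries. So $f$ is isolated exactly when $(u,w)\in J(q,P',2/n,m)$, which is measurable. $\square$

The last paragraph also works if the sets $J$ are measurable only after completion, because the law of $(u,w)$ is absolutely continuous with respect to $(P')^{2m}$.

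The theorem is now proved. For comparison with the classical bound, we show what happens when Step 2 is replaced by the Sauer–Shelah lemma [Sau72, She72]. That lemma says that a family of VC-dimension at most $d$ has at most $(eN/d)^d$ different intersections with any set of at most $N$ points, where $N\ge d\ge1$.

**Proposition 3.1** *For $d\ge1$, the size bound in Theorem 3.1 can be replaced by $\frac{3d}{\epsilon}\lceil2\log_2\frac9\epsilon\rceil$.*

**Proof:** Step 1 and the measurability check hold for any $k\ge1$ and $n>2/\epsilon$. Take $n=\lfloor2/\epsilon\rfloor+1\le3/\epsilon$ and $k=dL$, where $L=\lceil2\log_2(9/\epsilon)\rceil$. Different isolated vectors give different intersections with the array. If there were no test set of size at most $kn$, we would therefore have
$$2^{dL}<(\epsilon n)^k\le(ekn/d)^d\le(9L/\epsilon)^d.$$
This is impossible, since $2^{L/2}\ge9/\epsilon$ and, as $L\ge4$, also $2^{L/2}\ge L$. $\square$

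### 3.2 Infinite Testing Dimension

The second part follows by condensing Romanik's intersection argument into the statement that every finite set is a concept.

**Theorem 3.2** *Suppose that $P(\{x\})=0$ for all $x\in X$. If $Q$ has infinite testing dimension, is closed under arbitrary intersections, and has a member $q$ with $P(q)>0$, then $Q$ is untestable.*

**Proof:** The domain is infinite, since points are null. Let $s$ be finite. For each $x\notin s$, shattering $s\cup\{x\}$ gives a concept that contains $s$ and omits $x$. These concepts have intersection $s$, so $s\in Q$. Hence, for any finite $t$, the set $q\cap t$ is a concept that agrees with $q$ on $t$ and has error $P(q)$. So $q$ has no test set for $\epsilon<P(q)$. $\square$

## 4 Testing and Learning under a Fixed Distribution

To obtain a testable class that is not learnable, Romanik attaches to each finite union of intervals an extra interval that records the number of components. A further encoding of the endpoints gives test sets of constant size. Neither encoding is necessary.

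**Definition** [BI88]. $Q$ is *learnable with respect to $P$* if some function $F$ has the following property. For all $\epsilon,\delta>0$ there is an $m$ such that, for every $q\in Q$, the output $h$ of $F$ on $m$ independent points labeled by $q$ satisfies $P(q\triangle h)<\epsilon$ with probability at least $1-\delta$.

**Example 4.1** *Let $P$ be uniform on $[0,1)$. Class $D$ consists of the sets*
$$q_j=\{x\in[0,1):\lfloor2^jx\rfloor\text{ is odd}\},\qquad j\ge1.$$

Thus $q_j$ is the set of numbers whose $j$th binary digit is 1. These sets are the standard example of an infinite family with $P(q_i\triangle q_j)=\frac12$ for $i\ne j$, and the count of outputs below is the usual lower-bound argument of [BI88]. The point here is that each set already has a one-point test.

**Theorem 4.1** *With respect to the uniform distribution on $[0,1)$, neither of testability and learnability implies the other.*

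**Proof:** The point $2^{-j}$ belongs to $q_j$ and to no other member of $D$. So $\{2^{-j}\}$ is a test set for $q_j$ for every $\epsilon$.

On a fixed sample of $m$ points, a learner has at most $2^m$ possible outputs. Each output has error less than $\frac14$ for at most one $q_j$. Averaging over samples, the success probabilities for $q_1,q_2,\dots$ with $\epsilon=\frac14$ sum to at most $2^m$. They cannot all be at least $\frac12$, so $D$ is not learnable.

For the other direction we follow Romanik and take the class consisting of $[0,1)$ and its finite subsets. It is untestable by Theorem 3.2. One example almost surely learns it with error zero: output $[0,1)$ if the label is positive, and $\emptyset$ otherwise. $\square$

This proves Theorems 4.2 and 4.3 of [Rom97], and class $D$ also gives the refinements stated there. Its test sets are computable and have size one. They are *two-sided*, because a concept that fails a test has error $\frac12$. Finally, no finite set is a *generic* test set, one that serves all targets, when $\epsilon<\frac12$. Two of the $q_j$ must agree on any finite set, and this gives her Theorem 5.3.

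## 5 Conclusion and Open Problems

The testability of classes of finite VC-dimension follows from comparing two numbers. If there is no small test set, the expected fraction of isolated vectors in $\mathbb Z_n^{d+1}$ is at least $\epsilon^{d+1}$. Each isolated vector is alone on a line, so this fraction is less than $2^{d+1}/n$.

We do not know whether an equally direct count gives test sets of size polynomial in both $d$ and $1/\epsilon$ without the Sauer–Shelah lemma. Romanik's problem of characterizing all testable classes is not settled here.
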